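# Minimax estimation of a density and its derivatives from observations of mixtures with arbitrarily dependent indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate one component of a finite mixture, and its derivatives, when the law of the hidden indicators belongs to an arbitrary known family and the observations are independent given the indicators. The components are bounded and the target lies in a Besov ball. We prove that the minimax $\mathbb L^2$ error at confidence $1-e^{-L}$, $L\ge\log n$, is determined by two testing problems for coins with hidden biases, up to constant factors in the error and in $L$. A wavelet estimator attains it without knowledge of the smoothness. For a two-component model with nested positive dependence, we find the exact order of the mean integrated squared error. It can be polynomially smaller than under independence, even for pairwise positive quadrant dependent observations.

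## 1. Introduction

We observe $X_1,\dots,X_n$, $n\ge3$, generated as follows:

- $I=(I_1,\dots,I_n)$ is an unobserved vector of indicators in $\{1,\dots,m\}^n$, $m\ge2$, whose law $\pi$ belongs to a known family $\Pi$;
- given $I$, the $X_i$ are independent and $X_i$ has density $f_{I_i}$;
- $f_1,\dots,f_m$ are unknown densities on $[0,1]$.

Thus $X_i$ has the mixture density $\sum_d w_d(i)f_d$, where $w_d(i)=\mathbb P(I_i=d)$. For fixed $\nu\in\{1,\dots,m\}$ and an integer $r\ge0$, the target is $f_\nu^{(r)}$.

For independent observations and known weights, this problem is studied in [14], [16] and [18]. If $f_\nu^{(r)}$ has smoothness $s$, the linear wavelet estimator has a mean integrated squared error (MISE) bounded by a multiple of
$$
(z_n/n)^{2s/(2s+2r+1)},\tag{1.1}
$$
where $z_n$ is large when the weights vary little. Chesneau [4] obtains the same bound for Pairwise Positive Quadrant Dependent (PPQD) observations under a covariance condition. He motivates the model by hidden indicators, treats dependence as a nuisance, and takes (1.1) as the benchmark.

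When the dependence comes from the indicators, however, it carries information on the components. This leads to our question: *what replaces (1.1) for a given joint law of the indicators?*

Answers are known for particular structures. For hidden Markov chains with separated components, the rate of a labelled sample is attainable [11]. The closest work is [1], which treats two-state chains with a spectral gap, finds how the risk depends on the separation, and splits it into a parametric and a nonparametric term. Grouped samples with unknown mixing proportions are studied in [7]. For parametric Gaussian mixtures, Markov indicators are considered in [20]. In [10], an estimator valid for any law of the indicators is given, together with an efficiency theory for Ising laws.

We treat every $m$ and every family $\Pi$, with no stationarity, mixing or separation condition. Theorem 4.1 reduces the minimax error at high confidence to two finite testing problems. Theorem 4.2 gives bounds for the MISE. Two applications follow. A suitable known law with pairwise independent indicators can give the rate of a labelled sample although $z_n$ grows polynomially (Theorem 4.3). In a two-component model with long-range positive dependence we determine the minimax MISE, which can be smallest at an intermediate strength of the memory (Theorem 4.4).

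Section 2 states the assumptions and Section 3 recalls the facts needed on wavelets. Section 4 contains the estimator and the results, and Section 5 the proofs.

## 2. Assumptions

**Assumption on $f_1,\dots,f_m$.** All the components are bounded by a known constant $C_*\ge3$. Only $f_\nu$ will be assumed smooth.

**Assumption on the indicators.** The family $\Pi$ is nonempty. It may depend on $n$ and may consist of a single law.

**Assumption on the weights.** This assumption is not used in Theorem 4.1. All the laws in $\Pi$ have the same weights $w_d(i)$, and the matrix $\Gamma_n=(n^{-1}\sum_i w_d(i)w_{d'}(i))_{d,d'}$ is invertible. Following [14] and [4], set
$$
a_\nu(i)=\sum_{d=1}^m(\Gamma_n^{-1})_{\nu d}\,w_d(i),\qquad z_n=\frac1n\sum_{i=1}^na_\nu^2(i).
$$
Then $n^{-1}\sum_i a_\nu(i)w_d(i)=\mathbf 1_{\{d=\nu\}}$. We also set
$$
\mathcal V_n=\frac{z_n}{n}+\sup_{\pi\in\Pi}\sum_{d=1}^m\mathbb V\Big(\frac1n\sum_{i=1}^na_\nu(i)\mathbf 1_{\{I_i=d\}}\Big).
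$$

**Link with quadrant dependence.** If $m=2$ and $i\ne\ell$, then
$$
\mathrm{Cov}(\mathbf 1_{\{X_i>x\}},\mathbf 1_{\{X_\ell>y\}})=\mathrm{Cov}(\mathbf 1_{\{I_i=1\}},\mathbf 1_{\{I_\ell=1\}})\int_x^1(f_1-f_2)\int_y^1(f_1-f_2).
$$
So the observations are PPQD whenever the indicators are nonnegatively correlated and $f_1,f_2$ are stochastically ordered, in either direction.

## 3. Wavelets and Besov balls

Let $s>0$ and $t=s+r$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb L^2([0,1])$, and $|\cdot|$ for the Euclidean norm. We use the wavelet basis on $[0,1]$ of [5], with regularity larger than $t$. Its approximation spaces $V_j$, $j\ge j_0$, are nested and have dimension $2^j$. Let $P_j$ be the orthogonal projection onto $V_j$, and define
$$
B^t_{2,\infty}(M)=\{h:\ \|h\|\le M,\ \ \|h-P_jh\|\le M2^{-jt}\text{ for all }j\ge j_0\}.
$$
The inequality $\|g^{(r)}\|\le C2^{jr}\|g\|$ on $V_j$, summed over the levels, gives
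$$
\|g^{(r)}-h^{(r)}\|\le C\big(2^{jr}\|g-P_jh\|+M2^{-js}\big),\qquad g\in V_j,\ h\in B^t_{2,\infty}(M).\tag{3.1}
$$

Let $\mathcal F$ be the set of vectors $f=(f_1,\dots,f_m)$ of densities bounded by $C_*$ with $f_\nu\in B^t_{2,\infty}(M)$. We take $M$ larger than a constant depending on $m,s,r$ and the basis. Up to the radius, $\mathcal F$ contains the class of [4].

Estimators may be randomized. We consider the minimax error at confidence $1-e^{-L}$ and the minimax MISE:
$$
\mathcal R(L)=\inf\Big\{x:\ \text{some }\hat g\text{ satisfies }\sup_{\pi\in\Pi,f\in\mathcal F}\mathbb P\big(\|\hat g-f_\nu^{(r)}\|>x\big)\le e^{-L}\Big\},
$$
$$
\mathcal M=\inf_{\hat g}\sup_{\pi\in\Pi,f\in\mathcal F}\mathbb E\|\hat g-f_\nu^{(r)}\|^2 .
$$

## 4. Estimator and results

**Two testing problems.** For $v\in[-1,1]^k$, let
$$
q_v(l,y)=\frac{1+yv_l}{2k},\qquad (l,y)\in\{1,\dots,k\}\times\{-1,1\}.
$$
This is the law obtained by choosing one of $k$ coins and tossing it. For $k=1$ it is the law of a sign with mean $v$.

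For $\mathbf v=(v_1,\dots,v_n)$, put $Q_{\mathbf v}=\bigotimes_iq_{v_i}$. For $\theta=(\theta_1,\dots,\theta_m)$ with $\theta_d\in[-1,1]^k$, put $\theta(I)=(\theta_{I_i})_{i\le n}$ and $Q_{\pi,\theta}=\mathbb E_\pi Q_{\theta(I)}$. A test $\varphi$ takes values in $[0,1]$, and $Q\varphi$ is its expectation under $Q$. Let $D,L\ge1$.

- Take $k=1$. A vector $p\in[-1,1]^m$ is *$(D,L)$-detectable* if some test satisfies $Q_0\varphi\le e^{-D}$ and $Q_{\pi,p}\varphi\ge1-e^{-L}$ for all $\pi\in\Pi$. Here $Q_0$ is the law of $n$ independent fair signs.
- Take $k=m-1$. Two parameters $\theta,\theta'$ are *$L$-separable* if some test satisfies $Q_{\pi,\theta}\varphi\le e^{-L}$ and $Q_{\pi,\theta'}\varphi\ge1-e^{-L}$ for all $\pi\in\Pi$.

Define
$$
\omega(D,L)=\sup\{|p_\nu|:\ p\text{ is not }(D,L)\text{-detectable}\},
$$
$$
\rho(L)=\sup\{|\theta_\nu-\theta'_\nu|:\ \theta,\theta'\text{ are not }L\text{-separable}\},
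$$
$$
\epsilon(L)=\inf_{D\ge L}\{\omega(D,L)+D^{-t}\},\qquad \Phi(L)=\rho(L)+\epsilon(L).
$$
The quantity $\rho$ is a two-point modulus of the type used in [6]. Neither $\omega$ nor $\rho$ involves densities or smoothness.

**The estimator.** Fix $L\ge\log n$. Let $C_1,C_2$ be large constants depending only on $m$ and $C_*$, and set
$$
R=\sqrt{C_*},\quad c_0=\frac1{6R\sqrt m},\quad L'=C_1L,\quad D_j=C_1\max(2^j,L),\quad\omega_j=\omega(D_j,L').
$$
Draw independent Bernoulli$(1/2)$ variables $S_1,\dots,S_n$. Let $[W]$ denote the random rounding of each coordinate of $W$ to a neighbouring point of $(2m)^{-1}\mathbb Z$, with conditional mean $W$. All roundings and randomized tests use fresh randomness.

We use two operations on tests, $\varphi\mapsto\bar\varphi$ and $\varphi\mapsto\varphi^*$, and a finite subset $\mathcal G$ of the unit ball of $V_j$. They are defined in Propositions 5.1–5.3. The second operation has a parameter $\beta$.

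*Step 1: an affine subspace close to $P_jf_\nu$.* Let $\mathcal K$ be a minimal $1/n$-net of $[-R,R]$, and let
$$
\mathcal P=\{p\in((2n)^{-1}\mathbb Z\cap[-1/4,1/4])^m:\ |p_\nu|>\omega_j\}.
$$
For each $p\in\mathcal P$, choose a test $\varphi_p$ showing that $p$ is $(D_j,L')$-detectable. Form $(\bar\varphi_p)^*$ with $\beta=16e^{-D_j/8}$. A pair $(g,\kappa)\in\mathcal G\times\mathcal K$ is *accepted* if none of these tests rejects when applied to
$$
Z_i=[c_0S_i(g(X_i)-\kappa)],\qquad i=1,\dots,n.\tag{4.1}
$$
Call $(\tilde f_1,\dots,\tilde f_m)\in V_j^m$ *compatible* if $\max_d\|\tilde f_d\|\le R$ and every pair $(g,\kappa)\in\mathcal G\times\mathcal K$ with
$$
\max_d|\langle g,\tilde f_d\rangle-\kappa|\le (R+1)/n
$$
is accepted. Select a compatible vector as a function of the set of accepted pairs, and let $\mathcal A_j$ be the affine hull of its entries. If there is none, let $\mathcal A_j=\{0\}$. Write $\mathcal A_j=u_0+\mathrm{span}(u_1,\dots,u_{m-1})$, where $u_0$ is the point of smallest norm and the nonzero vectors among $u_1,\dots,u_{m-1}$ are orthonormal.

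*Step 2: a point of this subspace.* Let $\Theta=(n^{-1}\mathbb Z\cap[-1/2,1/2])^{m(m-1)}$. For each pair $\theta,\theta'\in\Theta$ with $|\theta_\nu-\theta_\nu'|>2\rho(L')$, choose a test $\varphi$ showing that $\theta/2$ and $\theta'/2$ are $L'$-separable. Decide between $\theta$ and $\theta'$ by applying $\varphi^*$, with $\beta=8e^{-L'/2}$, to
$$
Z_i=[c_0(1-S_i)(u_1(X_i),\dots,u_{m-1}(X_i))],\qquad i=1,\dots,n.\tag{4.2}
$$
Let $\hat\theta$ be a point of $\Theta$ that loses no comparison, or $0$ if there is none. Set
$$
\hat f_j=u_0+c_0^{-1}\sum_{l=1}^{m-1}\hat\theta_{\nu,l}\,u_l .
$$

*Step 3: the resolution.* We use Lepski's rule [12]. Put $j_1=\max(j_0,\lceil\log_2n\rceil)$ and $\Delta_j=C_2(\omega_j+\rho(L'))$. Let $\hat\jmath$ be the smallest $j\in\{j_0,\dots,j_1\}$ such that $\|\hat f_j-\hat f_h\|\le3\Delta_h$ for all $j<h\le j_1$. The estimator is $\hat f=\hat f_{\hat\jmath}$.

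Estimating a direction and then a finite-dimensional parameter follows the plan of [1], where the direction comes from an independent sample. Here both steps share the same indicators. Estimation by tests goes back to Le Cam [9] and Birgé [2]. We do not claim that $\hat f$ can be computed efficiently.

**Theorem 4.1.** *There are constants $c,C>0$, depending only on $m,s,r,C_*,M$ and the basis, such that the following holds for every $n\ge3$ and every family $\Pi$.*

*(a) For every $L\ge1$,*
$$
\mathcal R(L)\ge c\,\Phi(L)^{s/(s+r)}.
$$
*If $m=2$, this remains true when $\mathcal F$ is restricted to stochastically ordered pairs.*

*(b) For every $L\ge\log n$,*
$$
\sup_{\pi\in\Pi,f\in\mathcal F}\mathbb P\Big(\|\hat f^{(r)}-f_\nu^{(r)}\|>C\,\Phi(C_1L)^{s/(s+r)}\Big)\le e^{-L}.
$$

Hence, for $L\ge\log n$,
$$
c\,\Phi(L)^{s/t}\le\mathcal R(L)\le C\,\Phi(C_1L)^{s/t}\le (C/c)\,\mathcal R(C_1L).
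$$

The dimension $2^j$ enters only through the level of a test under *fair independent coins*. It never enters an error probability involving the indicators. This is why no mixing condition is needed: an atypical configuration of the indicators may be far more likely than $e^{-2^j}$.

For a given basis, $\hat f$ does not depend on $s$, $r$ or $M$. So the adaptation asked for in [4] is possible, in the sense of (b), when the dependence is carried by the indicators.

**Theorem 4.2.** *Under the assumption on the weights,*
$$
c\,\Phi(2)^{2s/(s+r)}\le\mathcal M\le C\big(\mathcal V_n+\epsilon(C_1\log n)^2\big)^{s/(s+r)},
$$
*with constants as in Theorem 4.1.*

In this upper bound, $z_n/n$ is an additive term. The two bounds need not match for every $\Pi$, but they do in Theorem 4.4.

**Theorem 4.3.** *Consider weights with $\Gamma_n$ invertible and $n^{-1}\sum_iw_\nu(i)\ge w_0>0$. For large $n$, there is a law $\pi$ with these weights under which the indicators are pairwise independent and, for $\Pi=\{\pi\}$,*
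$$
\mathcal M\le C\big((z_n/n)^{s/(s+r)}+n^{-2s/(2s+2r+1)}\big).
$$
*Here $C$ may also depend on $w_0$.*

The observations are then pairwise independent, so all the dependence assumptions of [4] hold. Yet the rate is that of a labelled sample as long as $z_n\le n^{1/(2t+1)}$.

**Nested positive dependence.** Take $m=2$, $\nu=1$, $n=2^J$ and
$$
w_1(i)=\tfrac12+(-1)^i\eta,\qquad 0<\eta\le\tfrac14,
$$
where $\eta$ may depend on $n$. Then $a_1(i)=1+(-1)^i/(2\eta)$ and $z_n=1+1/(4\eta^2)$.

For $h=1,\dots,J$, cut $\{1,\dots,n\}$ into consecutive blocks of length $2^h$, and let $B_h(i)$ be the block containing $i$. Give each block $B$ an independent fair sign $\xi_B$. Given these signs, let the indicators be independent with
$$
\mathbb P(I_i=1\mid\xi)=w_1(i)+\zeta_i,\qquad \zeta_i=\sum_{h=1}^J\tau_h\,\xi_{B_h(i)}.
$$
For $\gamma>0$, set $\bar\tau_h=\frac14(2^{\gamma/2}-1)2^{-\gamma h/2}$, so that $\sum_{h\ge1}\bar\tau_h=1/4$. Let $\Pi_\gamma$ be the family of these laws with $\tau_h\in[\bar\tau_h/2,\bar\tau_h]$ for all $h$. The covariances of the indicators are positive and at most $C|i-\ell|^{-\gamma}$.

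**Theorem 4.4.** *Let $\Pi=\Pi_\gamma$ with $\gamma\ne1/2$, and suppose $z_n\le n$. Put $\chi=2/(1-\gamma)$ if $\gamma<1/2$, and $\chi=4$ if $\gamma>1/2$. For large $n$, uniformly in $\eta$,*
$$
\mathcal M\asymp\Big(n^{-\gamma}+\frac{z_n}n+\min\Big\{\Big(\frac{z_n}n\Big)^{\frac{2t}{2t+1}},\ n^{-\frac{2t}{\chi t+1}}\Big\}\Big)^{s/t},
$$
*with constants that may also depend on $\gamma$. For independent indicators with the same weights, $\mathcal M$ is at least a multiple of (1.1). Both statements remain true for stochastically ordered $f_1,f_2$, in which case the observations are PPQD.*

For example, take $r=0$, $s=1$ and $z_n\asymp\sqrt n$. Under independence, no estimator improves on $n^{-1/3}$. Under $\Pi_\gamma$, the minimax MISE is of order
$$
n^{-\min\{\gamma,\ 2(1-\gamma)/(3-\gamma)\}}\quad\text{if }\gamma<1/2,\qquad\qquad n^{-2/5}\quad\text{if }\gamma>1/2.
$$
Dependence therefore improves the rate when $\gamma>1/3$, $\gamma\neq1/2$. The best of these exponents is reached at $\gamma=(5-\sqrt{17})/2\approx0.44$, in the long memory range.

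## 5. Proofs

The constants $c,C$ may change from line to line. They never depend on $n,j,D,L$ or $\Pi$, except through $w_0$ and $\gamma$ in the last two proofs.

The moduli $\omega$ and $\rho$ are nondecreasing in their arguments. We also use four elementary facts.

**(F1)** If $p$ is not detectable, neither is $up$ for $u\in[0,1]$. Indeed, replacing each sign independently by a fair one with probability $1-u$ maps $Q_{\pi,p}$ to $Q_{\pi,up}$ and preserves $Q_0$.

**(F2)** $1/(4n)\le\omega(D,L)$ and $\omega(L,L)\le\rho(L)$. For the first bound, take all $p_d=1/(4n)$; the total variation distance to $Q_0$ is at most $1/8<1-2/e$. For the second, take $\theta_d=(p_d,\dots,p_d)$ and $\theta'=0$.

**(F3)** $\epsilon(L)\ge n^{-t}$. For $D\ge n$, a test of level $e^{-D}$ is everywhere at most $(2/e)^n<1-1/e$, so $\omega(D,L)=1$.

**(F4)** If the coordinates of $\mathbf v$ lie in $[-1/2,1/2]$ and those of $\mathbf v'$ differ from them by at most $1/n$, then $Q_{\mathbf v'}\le(1+2/n)^nQ_{\mathbf v}\le8Q_{\mathbf v}$.

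The first proposition turns a constant power into an exponentially small error. This use of reverse hypercontractivity is in the spirit of [13].

**Proposition 5.1.** *Let $k=1$ and $Q_0\varphi\le e^{-D}$. Put $\psi(y)=Q_{y/2}\varphi$ for $y\in\{-1,1\}^n$, and $\bar\varphi=\mathbf 1_{\{\psi\ge e^{-7D/8}\}}$. Then $Q_0\bar\varphi\le e^{-D/8}$ and, for $\mathbf v\in(-1,1)^n$,*
$$
Q_{\mathbf v/2}\,\varphi\ge1/2\quad\Longrightarrow\quad Q_{\mathbf v}(1-\bar\varphi)\le2e^{-D/8}.
$$

**Proof of Proposition 5.1.** Since $Q_0\psi=Q_0\varphi$, the first bound is Markov's inequality.

For the second, we use [15, Corollary 1.11]. On a finite product probability space, let $T=\bigotimes_i(e^{-u}\mathrm{Id}+(1-e^{-u})\mathbb E_i)$, where $\mathbb E_i$ integrates the $i$-th coordinate. Then $\|T\phi\|_b\ge\|\phi\|_a$ whenever $\phi>0$, $b<a<1$ and $e^u\ge(1-b)/(1-a)$.

For $y=\pm1$, the law $q_{y/2}$ gives each sign a mass at least $1/4$. Hence
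$$
q_{y/2}=\tfrac34H_i(y,\cdot)+\tfrac14q_{v_i/2}
$$
for a Markov kernel $H_i$ with positive entries. Averaging over $y\sim q_{v_i}$ gives $q_{v_i}H_i=q_{v_i/2}$. So $\psi=T\phi$, where $T$ is taken with respect to $Q_{\mathbf v}$, $e^{-u}=3/4$, and $\phi=(\bigotimes_iH_i)\varphi$. Moreover $0<\phi\le1$ and $Q_{\mathbf v}\phi=Q_{\mathbf v/2}\varphi\ge1/2$.

The choice $a=1/7$, $b=-1/7$ gives $Q_{\mathbf v}\psi^{-1/7}\le(Q_{\mathbf v}\phi^{1/7})^{-1}\le2$. Markov's inequality ends the proof. □

The second proposition transfers tests from coins to arbitrary variables of bounded variance. Its replacement argument is the one used to tensorize the "less noisy" order of channels; see [17].

**Proposition 5.2.** *Let $\mathcal Z\subset\mathbb R^k$ be finite, let $\beta>0$, and let $\varphi$ be a test for the laws $Q_{\mathbf v}$. There is a test $\varphi^*$ on $\mathcal Z^n$ with the following property. If $Z_1,\dots,Z_n$ are independent with values in $\mathcal Z$, $\mathbb E|Z_i|^2\le1/4$ and $\mathbf v=(\mathbb EZ_i)_{i\le n}$, then*
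$$
Q_{\mathbf v}\varphi\le\beta\ \Rightarrow\ \mathbb E\varphi^*\le2\sqrt\beta,\qquad Q_{\mathbf v}(1-\varphi)\le\beta\ \Rightarrow\ \mathbb E(1-\varphi^*)\le2\sqrt\beta .
$$

**Proof of Proposition 5.2.** Write $A(\mathsf p,\mathsf p')=\sum\sqrt{\mathsf p\,\mathsf p'}$ for the Hellinger affinity. Let $\mathsf p,\mathsf p'$ be laws on $\mathcal Z$ with means $\mu,\mu'$ and second moments at most $1/4$. By the Cauchy–Schwarz inequality,
$$
|\mu-\mu'|^2\le\sum_z|z|^2(\sqrt{\mathsf p}+\sqrt{\mathsf p'})^2\ \sum_z(\sqrt{\mathsf p}-\sqrt{\mathsf p'})^2\le2-2A(\mathsf p,\mathsf p').
$$
Since $|\mu|,|\mu'|\le1/2$,
$$
2-2A(q_\mu,q_{\mu'})=\frac1{2k}\sum_{l,y}\frac{(\mu_l-\mu_l')^2}{(\sqrt{1+y\mu_l}+\sqrt{1+y\mu_l'})^2}\le|\mu-\mu'|^2 .
$$
Therefore
$$
A(\mathsf p,\mathsf p')\le A(q_\mu,q_{\mu'}).\tag{5.1}
$$

Let $\mathcal C_0$ and $\mathcal C_1$ be the convex hulls of the product laws satisfying, respectively, the first and the second premise. They are compact. If one is empty, a constant test works. Otherwise take $\mathsf P\in\mathcal C_0$ and $\mathsf P'\in\mathcal C_1$, written as finite mixtures of such products.

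For $i=1,\dots,n$ in turn, replace the $i$-th factor of every product by $q_\mu$, where $\mu$ is the mean of that factor. No replacement decreases the affinity of the two mixtures. To see this, fix all the other coordinates. On the resulting fibre the mixtures are $b\mathsf p$ and $b'\mathsf p'$, where $b,b'\ge0$ and $\mathsf p,\mathsf p'$ are convex combinations of the $i$-th factors. Because $v\mapsto q_v$ is affine, they become $bq_\mu$ and $b'q_{\mu'}$, where $\mu,\mu'$ are the means of $\mathsf p,\mathsf p'$. Now apply (5.1) and sum over the fibres.

At the end we obtain laws $Q,Q'$ with $Q\varphi\le\beta$ and $Q'(1-\varphi)\le\beta$. Hence
$$
A(\mathsf P,\mathsf P')\le A(Q,Q')\le\sqrt{Q\varphi\,Q'\varphi}+\sqrt{Q(1-\varphi)\,Q'(1-\varphi)}\le2\sqrt\beta .
$$
By the minimax theorem,
$$
\min_{\varphi^*}\max_{\mathsf P,\mathsf P'}\{\mathsf P\varphi^*+\mathsf P'(1-\varphi^*)\}=\max_{\mathsf P,\mathsf P'}\sum\min(\mathsf P,\mathsf P')\le2\sqrt\beta.\qquad\square
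$$

**Proposition 5.3.** *There is a subset $\mathcal G$ of the unit ball of $V_j$ with $\log\#\mathcal G\le C(2^j+\log n)$, where $C$ depends only on $m$, and with the following property. For every subspace $E\subset V_j$ of dimension at most $m-1$ and every unit vector $g\in V_j$ orthogonal to $E$, there is $g^*\in V_j$ such that*
$$
\|g^*\|\le1,\qquad g^*\perp E,\qquad\langle g^*,g\rangle=1/2,\qquad \mathrm{dist}(g^*,\mathcal G)\le1/n .
$$

**Proof of Proposition 5.3.** Let $\mathcal N$ be a $1/(4\sqrt m)$-net of the unit sphere with at most $(1+8\sqrt m)^{2^j}$ points. For each $m$-tuple in $\mathcal N$, take a $1/n$-net of the unit ball of its span, with at most $(3n)^m$ points. Let $\mathcal G$ be the union of these nets.

Let $O:\mathbb R^h\to V_j$, $h\le m$, be an isometry whose first column is $g$ and whose other columns span $E$. Replacing each column by a nearest point of $\mathcal N$ gives a map $O'$ with operator norm $\|O'-O\|\le1/4$. Set
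$$
g^*=O'(O^{\top}O')^{-1}(\tfrac12,0,\dots,0)^\top .
$$
Then $O^\top g^*=(\frac12,0,\dots,0)^\top$ and $\|g^*\|\le\frac54\cdot\frac43\cdot\frac12<1$. Also, $g^*$ lies in the span of at most $m$ points of $\mathcal N$. □

**Proposition 5.4.** *If $C_1$ is large enough, then for all $j\ge j_0$, $\pi\in\Pi$ and $f\in\mathcal F$, with probability at least $1-e^{-3L}$,*
$$
\mathrm{dist}(P_jf_\nu,\mathcal A_j)\le C\omega_j .
$$
*Here $C$ depends only on $m$ and $C_*$.*

**Proof of Proposition 5.4.** Call $I$ *good* if $Q_{p(I)}\varphi_p\ge1/2$ for all $p\in\mathcal P$. By Markov's inequality, $I$ fails to be good with probability at most $2(n+1)^me^{-L'}$. Condition on a good $I$, and fix $(g,\kappa)$.

The variables (4.1) are independent and take values in a finite set fixed in advance. Their second moments are at most $4c_0^2R^2+1/(16m^2)\le1/4$. Their mean vector is $\mu(I)$, where
$$
\mu_d=c_0(\langle g,f_d\rangle-\kappa)/2\in[-1/6,1/6].
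$$

If $\max_d|\mu_d|\le1/n$, then (F4) and Proposition 5.1 give $Q_{\mu(I)}\bar\varphi_p\le8e^{-D_j/8}\le\beta$ for every $p\in\mathcal P$. By Proposition 5.2, the pair is rejected with probability at most $2\sqrt\beta\,\#\mathcal P$.

If $|\mu_\nu|>2\omega_j+1/n$, round $\mu/2$ towards zero on the grid $(2n)^{-1}\mathbb Z$. This gives $p\in\mathcal P$ with $\max_d|2p_d-\mu_d|\le1/n$. Since $I$ is good, Proposition 5.1 applies with $\mathbf v=2p(I)$. With (F4), it yields $Q_{\mu(I)}(1-\bar\varphi_p)\le\beta$. So the pair is accepted with probability at most $2\sqrt\beta$.

We have $\sqrt\beta=4e^{-D_j/16}$, and the logarithms of $\#\mathcal G$, $\#\mathcal K$ and $1+\#\mathcal P$ are at most $C\max(2^j,L)$. For large $C_1$, a union bound therefore shows that, with probability at least $1-e^{-3L}$:

1. $(P_jf_1,\dots,P_jf_m)$ is compatible, because $c_0(R+1)/2\le1$;
2. every accepted pair satisfies $|\langle g,f_\nu\rangle-\kappa|\le(2/c_0)(2\omega_j+1/n)$.

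Work on this event. By 1, a compatible vector $\tilde f$ is selected. Let $\delta=\mathrm{dist}(P_jf_\nu,\mathcal A_j)$, and suppose $\delta>0$. Apply Proposition 5.3 with $E$ the direction space of $\mathcal A_j$, and $g$ the unit vector pointing from the nearest point of $\mathcal A_j$ to $P_jf_\nu$. The functional $\langle g^*,\cdot\rangle$ has a constant value $\kappa^*\in[-R,R]$ on $\mathcal A_j$, and
$$
\langle g^*,f_\nu\rangle-\kappa^*=\delta/2 .
$$
Choose $g'\in\mathcal G$ and $\kappa'\in\mathcal K$ within $1/n$ of $g^*$ and $\kappa^*$. Then $|\langle g',\tilde f_d\rangle-\kappa'|\le(R+1)/n$ for all $d$, so $(g',\kappa')$ is accepted. By 2 and (F2),
$$
\delta/2\le(2/c_0)(2\omega_j+1/n)+(R+1)/n\le C\omega_j.\qquad\square
$$

**Proposition 5.5.** *If $C_1$ and then $C_2$ are large enough, then for all $j\ge j_0$, $\pi\in\Pi$ and $f\in\mathcal F$,*
$$
\mathbb P(\|\hat f_j-P_jf_\nu\|>\Delta_j)\le2e^{-3L}.
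$$

**Proof of Proposition 5.5.** For any $\theta$, put $\mathbf v(\theta)=((1-S_i)\theta_{I_i})_{i\le n}$. Averaging $Q_{\mathbf v(\theta)}$ over $(I,S)$ gives $Q_{\pi,\theta/2}$. By Markov's inequality, the following therefore holds outside an event determined by $(I,S)$ and of probability at most $(\#\Theta)^2e^{-L'/2}$. For *every* $\theta\in\Theta$, each coin test involving $\theta$ decides against $\theta$ with $Q_{\mathbf v(\theta)}$-probability at most $e^{-L'/2}$. This uniformity allows $u_1,\dots,u_{m-1}$ to depend on the indicators.

Condition on such a value of $(I,S)$ and on everything used in Step 1. The variables (4.2) are then independent, with second moments at most $1/4$. Their mean vector is $\mathbf v(\theta^*)$, where
$$
\theta^*_{d,l}=c_0\langle u_l,f_d\rangle\in[-1/6,1/6].
$$
Let $\bar\theta\in\Theta$ be the rounding of $\theta^*$ towards zero. By (F4) and Proposition 5.2, $\bar\theta$ loses some comparison with probability at most $2\sqrt\beta\,\#\Theta$. If it loses none, then $|\hat\theta_\nu-\bar\theta_\nu|\le2\rho(L')$, since otherwise one of these two points would have lost to the other.

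As $\#\Theta\le(n+1)^{m^2}$, for large $C_1$ we obtain, with probability at least $1-e^{-3L}$,
$$
|\hat\theta_\nu-\theta^*_\nu|\le2\rho(L')+\sqrt m/n .
$$
The projection of $P_jf_\nu$ onto $\mathcal A_j$ is $u_0+c_0^{-1}\sum_l\theta^*_{\nu,l}u_l$. Proposition 5.4 and (F2) complete the proof. □

**Proof of Theorem 4.1.**

*Upper bound.* There are at most $n$ levels. So, with probability at least $1-2ne^{-3L}\ge1-e^{-L}$, we have $\|\hat f_j-P_jf_\nu\|\le\Delta_j$ at all of them.

Let $j^*$ be the smallest $j\in\{j_0,\dots,j_1-1\}$ with $M2^{-jt}\le\Delta_{j+1}$, or $j_1$ if there is none. For $h>j^*$,
$$
\|\hat f_{j^*}-\hat f_h\|\le\Delta_{j^*}+M2^{-j^*t}+\Delta_h\le3\Delta_h .
$$
Thus $\hat\jmath\le j^*$, $\hat f\in V_{j^*}$ and $\|\hat f-P_{j^*}f_\nu\|\le4\Delta_{j^*}$. Moreover $\Delta_{j^*}\le C2^{-j^*t}$. This follows from minimality if $j^*>j_0$, and from the boundedness of $\omega$ and $\rho$ if $j^*=j_0$. By (3.1),
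$$
\|\hat f^{(r)}-f_\nu^{(r)}\|\le C2^{-j^*s}.
$$

It remains to show that $2^{-j^*t}\le C\Phi(L')$. If $j^*=j_1$, this is (F3). Otherwise choose $D\ge L'$ with $\omega(D,L')+D^{-t}\le2\epsilon(L')$. If $C_12^{j^*+1}\le D$, then $D_{j^*+1}\le D$, so $M2^{-j^*t}\le\Delta_{j^*+1}\le C\Phi(L')$. If not, $2^{-j^*t}\le(2C_1/D)^t\le C\Phi(L')$. This proves (b).

*Lower bound.* Fix a $C^\infty$ density $f_0\le2$, compactly supported in $(0,1)$, with $f_0\ge1$ on $[1/4,3/4]$. Fix also a nonzero $C^\infty$ function $b\ge0$, supported in $(0,1)$, with $|b'|\le1$. For $\alpha\in\mathbb R^N$, put
$$
G_\alpha(x)=\sum_{l=1}^N\alpha_l\,b'\big(2N(x-1/4)-l+1\big).
$$
This function is supported in $[1/4,3/4]$, has integral zero, and is bounded by $\max_l|\alpha_l|$. It belongs to $B^t_{2,\infty}(CN^t\max_l|\alpha_l|)$, and $\|G_\alpha^{(r)}\|=cN^{r-1/2}|\alpha|$. If all $\alpha_l\ge0$, its primitive is nonnegative.

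We first prove that, for all $D\ge1$,
$$
\mathcal R(L)\ge cD^r\min\{\omega(D,L),D^{-t}\}.\tag{5.2}
$$
By (F1), there is a vector $p$ that is not $(D,L)$-detectable and has $|p_\nu|=\frac12\min\{\omega(D,L),D^{-t}\}$. Let $N=\lceil12D\rceil$. The Varshamov–Gilbert bound [19, Lemma 2.9] gives a set $\mathcal W\subset\{0,1\}^N$ of at least $2^{N/8}\ge e^D$ words, at mutual Hamming distance at least $N/8$. For $\alpha\in\mathcal W$, the densities $f_d^\alpha=f_0+p_dG_\alpha$ define an element of $\mathcal F$. The targets $(f_\nu^\alpha)^{(r)}$ are more than $2x$ apart, where $x=c|p_\nu|D^r$.

Suppose that some $\hat g$ has error at most $x$ with probability at least $1-e^{-L}$, uniformly. Given signs $Y_1,\dots,Y_n$, draw $\alpha$ uniformly from $\mathcal W$. Then draw the $X_i$ independently with densities $f_0+Y_iG_\alpha$, and reject if $\|\hat g-(f_\nu^\alpha)^{(r)}\|\le x$.

Under $Q_{\pi,p}$ and given $\alpha$, the $X_i$ follow our model with components $f^\alpha$. So the power is at least $1-e^{-L}$. Under $Q_0$, they are independent with density $f_0$ and are independent of $\alpha$. So the level is at most $1/\#\mathcal W\le e^{-D}$. This contradicts the choice of $p$ and proves (5.2).

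Next we prove that
$$
\mathcal R(L)\ge c\,\rho(L)^{s/t}.\tag{5.3}
$$
Write $\rho=\rho(L)$ and $k=m-1$. Take $\theta,\theta'$ that are not $L$-separable, with $|\theta_\nu-\theta_\nu'|\ge\rho/2$. Put $N=k\lceil\rho^{-1/t}\rceil$. Split $\{1,\dots,N\}$ into $k$ sets of equal size, and let $G_1,\dots,G_k$ be the functions $G_\alpha$ given by their indicator vectors. From an outcome $(l,y)$, draw an observation with density
$$
f_0+\frac12\Big(yG_l-\frac1k\sum_{h=1}^k\theta_{\nu,h}G_h\Big).
$$
If $(l,y)\sim q_v$, this observation has density $f_0+(2k)^{-1}\sum_l(v_l-\theta_{\nu,l})G_l$. Thus $\theta$ and $\theta'$ produce two elements of $\mathcal F$, because $\rho N^t\le C$. Their targets are at distance at least $c\rho N^r\ge c\rho^{s/t}$. An estimator with error less than half this distance, at confidence $1-e^{-L}$, would separate $\theta$ and $\theta'$. This proves (5.3).

Finally, write $\epsilon=\epsilon(L)$ and take $D=(\epsilon/2)^{-1/t}$. If $D\ge L$, then $\omega(D,L)\ge\epsilon/2$ by the definition of $\epsilon$, and (5.2) gives $\mathcal R(L)\ge c\epsilon^{s/t}$. If $D<L$, then (F2) gives
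$$
\epsilon\le\omega(L,L)+L^{-t}\le\rho+\epsilon/2,
$$
so (5.3) suffices.

When $m=2$, both constructions make $f_1-f_2$ a multiple of a function with nonnegative primitive. The pairs are therefore stochastically ordered, and (a) is proved. □

**Proof of Theorem 4.2.** Markov's inequality gives $\mathcal R(2)\le e\sqrt{\mathcal M}$, and the lower bound follows from Theorem 4.1(a).

For the upper bound, take $L=\log n$ and $x^2=\mathcal V_n+\epsilon(L')^2$. Let $j$ be the largest integer with $C_12^j\le(2x)^{-1/t}$. If $j<j_0$, then $x\ge c$ and the zero estimator suffices. Otherwise choose $D\ge L'$ with $\omega(D,L')+D^{-t}\le2x$. Then $D_j\le D$, so $\omega_j\le2x$. The distance from $P_jf_\nu$ to $\mathcal A_j$ never exceeds $2R$. Hence Proposition 5.4 and (F2) give
$$
\mathbb E\,\mathrm{dist}(P_jf_\nu,\mathcal A_j)^2\le Cx^2+4R^2n^{-3}\le Cx^2 .
$$

Replace Step 2 by the linear rule
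$$
\check f=u_0+\sum_{l=1}^{m-1}\hat\alpha_lu_l,\qquad\hat\alpha_l=\frac2n\sum_{i=1}^na_\nu(i)(1-S_i)u_l(X_i).
$$
Given $I$, $S$ and Step 1, the variance of $\hat\alpha_l$ is at most $4C_*z_n/n$. Its mean is $\sum_d\Lambda_d\langle u_l,f_d\rangle$, where
$$
\Lambda_d=\frac2n\sum_{i=1}^na_\nu(i)(1-S_i)\mathbf 1_{\{I_i=d\}}.
$$
We have $\mathbb E\Lambda_d=\mathbf 1_{\{d=\nu\}}$, and conditioning on $I$ shows that $\mathbb V(\Lambda_d)\le\mathcal V_n$. Since $|\langle u_l,f_d\rangle|\le R$, it follows that $\mathbb E(\hat\alpha_l-\langle u_l,f_\nu\rangle)^2\le C\mathcal V_n$. Therefore $\mathbb E\|\check f-P_jf_\nu\|^2\le Cx^2$. Now use (3.1) and $2^{-jt}\asymp x$. □

**Proof of Theorem 4.3.** Let $\mathcal B$ be the set of configurations with at least $w_0n/2$ entries equal to $\nu$. Under the product law with the given weights, $\mathcal B^c$ has probability at most $e^{-w_0^2n/2}$. By Carathéodory's theorem, as in [8], some law $\pi$ with at most $m^2n^2$ atoms has the same bivariate marginals and gives $\mathcal B$ the same probability. For this law, $\mathcal V_n\le2z_n/n$.

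To detect $p$, reject if
$$
\sum_ip_{\sigma_i}Y_i\ge\frac12\sum_ip_{\sigma_i}^2
$$
for some atom $\sigma\in\mathcal B$. By Hoeffding's inequality, the level is at most $m^2n^2e^{-w_0np_\nu^2/16}$. The error under the alternative is at most $e^{-w_0np_\nu^2/16}+e^{-w_0^2n/2}$.

For $D=n^{1/(2t+1)}$ and large $n$, we get $\omega(D,C_1\log n)\le C\sqrt{D/n}$. Hence $\epsilon(C_1\log n)\le Cn^{-t/(2t+1)}$, and Theorem 4.2 applies. □

**Proof of Theorem 4.4.** Set
$$
x_n=\min\big\{(n\eta^2)^{-t/(2t+1)},\ n^{-t/(\chi t+1)}\big\},\qquad D=x_n^{-1/t}.
$$
Then
$$
\max\{n\eta^2x_n^2,\ nx_n^\chi\}=D\ge n^{1/(\chi t+1)}.\tag{5.4}
$$
For $p\in[-1,1]^2$, put $\kappa=(p_1+p_2)/2$ and $\delta=p_1-p_2$. Given $\xi$, the signs $Y_i$ of the detection problem are independent, with means
$$
\mu_i=\kappa+\delta\big((-1)^i\eta+\zeta_i\big).
$$
Note that $|\zeta_i|\le1/4$ and $\sum_i(-1)^i\zeta_i=0$.

*Upper bound.* Let $x=\max(|\kappa|,|\delta|)$, so that $x\ge2|p_1|/3$, and suppose $x\le1$. Say that a test has *exponent* $u$ if both its errors are at most $e^{-u}$, uniformly on $\Pi_\gamma$. We show that the exponent $cn\eta^2x^2$ is always attainable, and that $cnx^\chi$ is attainable if $nx^\chi\ge2$.

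If $|\kappa|\ge|\delta|/2$, then $\sum_i\mu_i$ has the sign of $\kappa$ and modulus at least $nx/4$. By Hoeffding's inequality, the test based on $\sum_iY_i$ has exponent $cnx^2$, which gives both claims.

Otherwise $|\delta|=x$. The statistic $\sum_i(-1)^iY_i$ has conditional mean $n\delta\eta$, which gives the exponent $cn\eta^2x^2$.

For the other exponent, take $h=1$ if $\gamma>1/2$. If $\gamma<1/2$, take $h$ with $x^{-\chi}<2^h\le2x^{-\chi}$. In both cases $1\le h\le J$. Put $K=2^h$, $\tau=\bar\tau_h$ and $\lambda=Kx^2\tau^2$. Then
$$
\lambda\le C,\qquad x^2\sum_{l\le h}2^l\tau_l^2\le C,\qquad n\lambda^2/K\asymp nx^\chi,\qquad nx^2\tau^2\ge cnx^\chi .
$$

Condition on the signs $\xi$ of levels above $h$. For the $n/K$ blocks $B$ of level $h$, the variables $T_B=K^{-1/2}\sum_{i\in B}Y_i$ are independent. Their means are $\sqrt K\,b_B$, where $|b_B-\kappa|\le C_3x\tau$ for a constant $C_3$. About their means they are sub-Gaussian, with variance factor $1+x^2\sum_{l\le h}2^l\tau_l^2\le C$. There are three cases.

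- If $\eta\ge\tau/4$, the alternating sum already has exponent $cnx^2\tau^2$.
- If $|\kappa|\ge2C_3x\tau$, the total sum has exponent $cn\kappa^2\ge cnx^2\tau^2$.
- Otherwise $Kb_B^2\le C\lambda$, so $\mathbb ET_B^4\le C$. Also,
$$
\mathbb ET_B^2-1=\frac1K\sum_{i\ne\ell\in B}\mathbb E\mu_i\mu_\ell\ge(K-1)x^2\tau_h^2-x^2\eta^2\ge\frac\lambda{16}.
$$

In the last case, reject when $\sum_B(T_B^2-1)\ge n\lambda/(32K)$. Under $Q_0$, the $T_B^2-1$ are centred and uniformly subexponential, so Bernstein's inequality bounds the level by $e^{-cn\lambda^2/K}$. Under the alternative, we use the bound
$$
\mathbb P\Big(\sum_B(W_B-\mathbb EW_B)\le-u\Big)\le\exp\Big(-\frac{u^2}{2\sum_B\mathbb EW_B^2}\Big),
$$
valid for independent nonnegative variables [3, Chapter 2]. With $W_B=T_B^2$, it gives an error of the same form. Both claims are proved.

Take $x=Cx_n$ with $C$ large; then $x\le1$ for large $n$. By (5.4) and (F1), $\omega(D,D)\le Cx_n$. Since $D\ge C_1\log n$ for large $n$, we obtain $\epsilon(C_1\log n)\le Cx_n$. Conditioning on $\xi$ also gives
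$$
\mathcal V_n\le C\Big(\frac{z_n}n+\frac1n\sum_{h=1}^J2^h\bar\tau_h^2\Big)\le C\Big(\frac{z_n}n+n^{-\gamma}+\frac{\log n}n\Big).
$$
We have $(\log n)/n\le Cx_n^2$ and $z_n\asymp\eta^{-2}$. So Theorem 4.2 yields the upper bound.

*Lower bound.* Take $\tau_h=\bar\tau_h$ and $p=(x/2,-x/2)$ with $0<x\le1$. Write $Q=Q_{\pi,p}$, and let $\mathrm{KL}$ denote the Kullback–Leibler divergence. We claim that
$$
\mathrm{KL}(Q,Q_0)\le Cn(\eta^2x^2+x^\chi).\tag{5.5}
$$
Let $h$ be the largest integer in $\{0,\dots,J\}$ with $x^2\sum_{l\le h}2^l\tau_l^2\le1/2$. Let $\zeta'$ be the part of $\zeta$ made of the levels at most $h$, and let $Q'=\mathbb E\,Q_{x\zeta'}$. The variational formula for entropy gives
$$
\mathrm{KL}(Q,Q_0)\le2\,\mathrm{KL}(Q,Q')+\log\sum_y\frac{Q'(y)^2}{Q_0(y)}.
$$
All the conditional means lie in $[-1/2,1/2]$. Hence, by convexity,
$$
\mathrm{KL}(Q,Q')\le Cnx^2\Big(\eta^2+\sum_{l=h+1}^J\tau_l^2\Big).
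$$

Let $\Sigma$ be the covariance matrix of $\zeta'$, and let $\zeta''$ be an independent copy of $\zeta'$. The row sums of $\Sigma$ show that its eigenvalues are at most $1/(2x^2)$. Using $\cosh u\le e^{u^2/2}$ twice to replace the signs by Gaussian variables, we get
$$
\sum_y\frac{Q'(y)^2}{Q_0(y)}=\mathbb E\prod_i(1+x^2\zeta_i'\zeta_i'')\le\mathbb Ee^{x^2\sum_i\zeta_i'\zeta_i''}\le\det(\mathrm{Id}-x^4\Sigma^2)^{-1/2}\le e^{x^4\,\mathrm{tr}\,\Sigma^2}.
$$
Moreover $\mathrm{tr}\,\Sigma^2\le Cn\sum_{l=1}^h2^{l(1-2\gamma)}$.

If $\gamma<1/2$, then $2^{h(1-\gamma)}\le Cx^{-2}$, and the reverse inequality holds up to a constant when $h<J$. If $\gamma>1/2$, then $\mathrm{tr}\,\Sigma^2\le Cn$, and $2^{h/2}\ge cx^{-2}$ when $h<J$. In both cases,
$$
x^4\,\mathrm{tr}\,\Sigma^2+nx^2\sum_{l=h+1}^J\tau_l^2\le Cnx^\chi,
$$
which proves (5.5).

If $p$ were $(D,2)$-detectable with $D\ge2$, data processing would give
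$$
\mathrm{KL}(Q,Q_0)\ge(1-e^{-2})D-\log2\ge D/2 .
$$
By (5.4) and (5.5), this fails for $x=cx_n$ with $c$ small. Thus $\omega(D',2)\ge cx_n$ for $D'\ge D$, while $D'^{-t}\ge x_n$ for $D'\le D$. Hence $\epsilon(2)\ge cx_n$.

It remains to bound $\rho(2)$. Two parameters whose laws are within total variation $1/2$ are not $2$-separable. We give two such pairs.

First, take $\theta=(x/2,-x/2)$ and $\theta'=-\theta$. Couple the two models by changing $\xi$ into $-\xi$. Their conditional means then differ by $2x\eta$ in modulus, so their divergence is at most $Cn\eta^2x^2$. Pinsker's inequality gives $\rho(2)\ge c\sqrt{z_n/n}$.

Second, take $\theta=(1/2,-1/2)$ and $\theta'=\theta+(2\tau_J,2\tau_J)$. The law under $\theta$ given that the top-level sign is $+1$ equals the law under $\theta'$ given that it is $-1$. So the total variation is at most $1/2$, and $\rho(2)\ge2\tau_J\ge cn^{-\gamma/2}$.

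Altogether $\Phi(2)\ge c(x_n+\sqrt{z_n/n}+n^{-\gamma/2})$, and Theorem 4.2 gives the lower bound.

For independent indicators, $\zeta=0$ and $\mathrm{KL}(Q,Q_0)\le Cn\eta^2x^2$. The same argument, with $D=\max\{2,(n\eta^2)^{1/(2t+1)}\}$, gives $\epsilon(2)\ge c(z_n/n)^{t/(2t+1)}$. This yields (1.1) as a lower bound. By Theorem 4.1(a), all these lower bounds hold for stochastically ordered pairs. □

## References

[1] Abraham, K., Gassiat, E., Naulet, Z. (2023) Frontiers to the learning of nonparametric hidden Markov models, arXiv:2306.16293.

[2] Birgé, L. (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 42, 273–325.

[3] Boucheron, S., Lugosi, G., Massart, P. (2013) Concentration Inequalities, Oxford University Press.

[4] Chesneau, C. (2012) Wavelet linear estimation of a density and its derivatives from observations of mixtures under quadrant dependence, ProbStat Forum 5.

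[5] Cohen, A., Daubechies, I., Vial, P. (1993) Wavelets on the interval and fast wavelet transforms, Applied and Computational Harmonic Analysis 1, 54–81.

[6] Donoho, D.L., Liu, R.C. (1991) Geometrizing rates of convergence, II, The Annals of Statistics 19, 633–667.

[7] Fan, J., Ke, Z.T., Shi, Z. (2026) Optimal demixing of nonparametric densities, arXiv:2603.27457.

[8] Koller, D., Megiddo, N. (1994) Constructing small sample spaces satisfying given constraints, SIAM Journal on Discrete Mathematics 7, 260–274.

[9] Le Cam, L. (1986) Asymptotic Methods in Statistical Decision Theory, Springer.

[10] Lee, S., Mukherjee, R., Mukherjee, S. (2025) Inference on Gaussian mixture models with dependent labels, arXiv:2510.06501.

[11] Lehéricy, L. (2018) State-by-state minimax adaptive estimation for nonparametric hidden Markov models, Journal of Machine Learning Research 19.

[12] Lepskii, O.V. (1991) Asymptotically minimax adaptive estimation. I, Theory of Probability and its Applications 36, 682–697.

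[13] Liu, J., van Handel, R., Verdú, S. (2020) Second-order converses via reverse hypercontractivity, Mathematical Statistics and Learning 2, 103–163.

[14] Maiboroda, R.E. (1996) Estimators of components of mixtures with varying concentrations, Ukrainian Mathematical Journal 48, 618–622.

[15] Mossel, E., Oleszkiewicz, K., Sen, A. (2013) On reverse hypercontractivity, Geometric and Functional Analysis 23, 1062–1097; arXiv:1108.1210.

[16] Pokhyl'ko, D. (2005) Wavelet estimators of a density constructed from observations of a mixture, Theory of Probability and Mathematical Statistics 70, 135–145.

[17] Polyanskiy, Y., Wu, Y. (2017) Strong data-processing inequalities for channels and Bayesian networks, in Convexity and Concentration, Springer, 211–249.

[18] Prakasa Rao, B.L.S. (2010) Wavelet linear estimation for derivatives of a density from observations of mixtures with varying mixing proportions, Indian Journal of Pure and Applied Mathematics 41, 275–291.

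[19] Tsybakov, A.B. (2009) Introduction to Nonparametric Estimation, Springer.

[20] Zhang, Y., Weinberger, N. (2022) Mean estimation in high-dimensional binary Markov Gaussian mixture models, Advances in Neural Information Processing Systems 35.
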